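# The Minimum Age of Multi-Symbol Updates over a Line of Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A source sends $k$-symbol status updates to a monitor through $n$ independent memoryless erasure links in series. The nodes may recode, mix, store or discard updates in any way. We assume that the success probabilities are bounded away from zero, that $k\ge2\ln^2(k+n)$, and that every node learns the upstream erasure pattern at no cost. We prove that the minimum time-average Age of Information (AoI) is the average of the expected times to deliver $k$ symbols and $2k$ symbols, up to $O(\sqrt{k+n}\,\ln^4(k+n))$. For identical links with success probability $p$, this gives $[n+\frac32k+(1+\sqrt2)\sqrt{(1-p)kn}]/p$. The lower bound holds even if all erasures are known in advance. A rateless scheme over a field of size at least $(k+n)^2$ attains it without feedback. For identical links with $0<p<1$, hop-by-hop acknowledgments and $n$ proportional to $k$, we also determine the next term. It has order $k^{1/3}$, and its coefficient is an explicit functional of two independent Tracy–Widom variables.

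**Index Terms**—Age of information, rateless codes, line networks, last-passage percolation.

## I. Introduction

A status report such as a map or a camera frame occupies many packets, and it often reaches its user through many lossy hops. Relaying a $k$-symbol report as a unit over $n$ hops takes at least $kn$ slots, so the symbols should be pipelined. A pipelined report spreads out as it travels, and its tail is eventually caught by the head of the next report. The network must then choose between completing old information and advancing new information.

The Age of Information (AoI) [1] measures the outcome of such choices. It is the time elapsed since the newest update known to the monitor was sampled.

For updates that cross each hop as indivisible packets with exponential service times, the multihop problem is well understood. Preempting in favor of the newest packet is optimal [2], and the average age along a line is additive over the hops [3].

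Multi-symbol updates have mostly been studied on a single erasure link. Yates, Najm, Soljanin and Zhong [4] showed that rateless and optimized block codes both have age close to $3k/(2p)$. Najm, Telatar and Nasser [5] asked for the minimum age over all codes and bounded it for linear block codes. Feng and Yang [6] let a rateless transmitter with feedback abandon an unfinished update. They showed that an optimal policy never idles and preempts according to monotone thresholds; see also [7].

This paper carries the model of [6] to a line of $n$ links and optimizes over all codes. Let $N=k+n$, and let $\mu(m)$ be the expected time to move $m$ symbols through the empty line. Under the assumptions in the abstract, we prove three results.

1. The minimum age is $\frac12[\mu(k)+\mu(2k)]+O(\sqrt N\ln^4N)$, and $\mu$ can be replaced by an explicit function of the link probabilities (Theorem 1). For identical links and $q=1-p$, the minimum age is
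$$\frac{n+\frac32k+(1+\sqrt2)\sqrt{qkn}}{p}+O(\sqrt N\ln^4N).\tag{1}$$
Acknowledgments suffice over any alphabet, and no feedback is needed over a field of size at least $N^2$.
2. On identical links, always forwarding the newest update at once raises the coefficient $1+\sqrt2$ in (1) to at least $3$ (Corollary 1).
3. For identical links with $0<p<1$, $n=\lceil\gamma k\rceil$ and hop-by-hop acknowledgments, the error term in (1) equals $(\kappa+o(1))k^{1/3}$ for an explicit $\kappa$. Periodic sampling with first-in first-out (FIFO) forwarding attains it (Theorem 2).

The closest multihop work concerns the delivery of a single message. Coding over erasure lines and its reduction to tandem queues appear in [8], [9], and the speed of one message through a long line is studied in [10]. We use that reduction, the connection between tandem queues and last-passage percolation [11], and the limit theorems of [12], [13]. The additional difficulty for AoI is that a scheme may choose which updates to deliver after seeing the erasures, and may code across the candidates. For Theorem 2, we show that a near-optimal scheme is committed to its candidates within a vanishing fraction of the line.

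## II. System Model and Problem Formulation

Node $0$ is the source and node $n$ is the monitor. Link $j$ joins node $j-1$ to node $j$. In slot $t=1,2,\dots$ it carries one symbol from an alphabet of size $Q\ge2$. The symbol arrives at time $t$ if $\xi_{j,t}=1$ and is erased otherwise. The $\xi_{j,t}$ are independent Bernoulli$(p_j)$ variables, where $p_j\ge p_*$ for a fixed $p_*>0$.

The updates $W_0,W_1,\dots$ are independent uniform strings of $k$ symbols, and $W_u$ has time stamp $u$. Let $Y_0^t=(W_0,\dots,W_t)$. For $j\ge1$, let $Y_j^t$ be the symbols received by node $j$ up to time $t$. The nodes share a random variable $\omega$. The updates, the erasures and $\omega$ are independent.

The symbol sent on link $j$ in slot $t$ is an arbitrary function of $Y_{j-1}^{t-1}$, of $\omega$, and of side information. We consider three nested classes of schemes.

- $\Pi_0$ (no feedback): the side information is $\{\xi_{i,s}:i<j,\ s<t\}$.
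- $\Pi_{\rm ack}$ (hop-by-hop acknowledgments): it is $\{\xi_{i,s}:i\le j,\ s<t\}$.
- $\Pi_{\rm all}$: it is the whole array $\xi$, including the future.

Knowledge of upstream erasures is a standard idealization of packet headers [14]. It carries no update content, and we do not charge for it.

At each time $t$ the monitor may output one pair $(u,\hat W)$ with $u\le t$. The output depends on $Y_n^t$, on $\omega$, and on the erasures up to time $t$ (all erasures, in $\Pi_{\rm all}$). Update $u$ is *recovered* once some output equals $(u,W_u)$. Wrong outputs are not penalized. This only strengthens the lower bounds, and our schemes never produce wrong outputs.

Let $U_t$ be the largest stamp recovered by time $t$, or $0$ if there is none. The AoI is $\delta_t=t-U_t$. The problem is to find
$$\Delta^*(\Pi)=\inf_{\pi\in\Pi}\Delta(\pi),\qquad \Delta(\pi)=\limsup_{H\to\infty}\frac1H\,\mathbb E\sum_{t=0}^{H-1}\delta_t.\tag{2}$$

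### A. Tandem Queue Formulation

As a reference system, let numbered tokens cross the line in order, each using one unerased slot on each link. Put $\nu_j(s)=\min\{t>s:\xi_{j,t}=1\}$. Token $a$ crosses link $j$ at time
$$\tau(a,j)=\nu_j\big(\max\{\tau(a-1,j),\tau(a,j-1)\}\big).\tag{3}$$
Here $\tau(a,0)$ is the release time of token $a$. The value $\tau(0,j)$ is the time at which link $j$ opens, which is $-\infty$ unless stated otherwise.

For deterministic release and opening times, the service times $w(a,j)=\tau(a,j)-\max\{\tau(a-1,j),\tau(a,j-1)\}$ are independent and geometric on $\{1,2,\dots\}$, with means $1/p_j$. Let $L(z,z')$ be the largest sum of $w$ along an up-right lattice path from $z$ to $z'$. Unrolling (3) gives [11]
$$\tau(m,j)=\max\Big\{\max_{a\le m}\big[\tau(a,0)+L((a,1),(m,j))\big],\ \max_{l\le j}\big[\tau(0,l)+L((1,l),(m,j))\big]\Big\}.\tag{4}$$
Write $L(m,j)=L((1,1),(m,j))$, $\mu_j(m)=\mathbb EL(m,j)$ and $\mu=\mu_n$.

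Now release an unlimited supply of tokens at node $i$ at time $v$, into an empty line. Let $F^{i,j}(v,t)$ count those that reach node $j$ by time $t$, and let $v+D_m^{i,j}(v)$ be the arrival time of the $m$th. With $F^{i,i}=\infty$ and $F^{i,j}(v,v)=0$ for $j>i$,
$$F^{i,j}(v,t)=\min\{F^{i,j}(v,t-1)+\xi_{j,t},\ F^{i,j-1}(v,t-1)\}.\tag{5}$$
The variable $D_m(v):=D_m^{0,n}(v)$ has the law of $L(m,n)$.

Each $\nu_j$ is nondecreasing, so it commutes with maxima. Hence $\tau(m,j)$ is also the maximum, over paths, of the composition of the maps $\nu$ along the path, applied to the release time at its start. In particular, suppose $m$ tokens are released at node $i$ at time $v$, and $m$ more at time $v'\ge v$. For every erasure pattern, the last token reaches node $j$ at time
$$\max\{v+D^{i,j}_{2m}(v),\ v'+D_m^{i,j}(v')\}.\tag{6}$$

Throughout, $N=k+n$ is large and $k\ge2\ln^2N$. We set
$$r_M=\sqrt M\ln^2M,\qquad r=r_N,\qquad x=\lceil\ln^2N\rceil.$$
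A quantity is *negligible* if it is $O(N^{-\alpha})$ for every $\alpha$. Implied constants may depend on $p_*$, and in Section IV on $p$ and $\gamma$. They never depend on $Q$, on the scheme, or on a time index.

## III. Characterization of the Minimum Age

The lower bound rests on a simple picture. A trough of the age curve cannot be much below $\mu(k)$. A peak cannot be much below $\mu(2k)$, because it spans the transport of two updates. We first collect the properties of $\mu$ that allow both bounds to be met together.

**Lemma 1.**

(a) *$\mu(m)$ is increasing and concave for $m\ge1$.*

(b) *Let $M\ge N$, and let $L$ be the passage time across a rectangle with at most $3M$ columns. Then $\mathbb P(|L-\mathbb EL|>r_M)$ and $\mathbb E(|L-\mathbb EL|-r_M)^+$ are $O(M^{-\alpha})$ for every $\alpha$.*

(c) *For $1\le m\le2N$, $\mu(m+1)-\mu(1)=O(\sqrt{mN}\ln N)$.*

**Proof:** (a) Monotonicity is clear. For $m\ge2$, any path from $(1,1)$ to $(m+1,n)$ meets any path from $(2,1)$ to $(m,n)$. Exchange their tails at a common point. This preserves the total weight and yields paths from $(1,1)$ to $(m,n)$ and from $(2,1)$ to $(m+1,n)$. Taking expectations gives $\mu(m+1)+\mu(m-1)\le2\mu(m)$.

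(b) Truncate the weights at $K=\lceil\ln^{5/4}M\rceil$. The probability that this changes $L$, and the expected change, are $O(M^2(1-p_*)^K)$. There are at most $4M$ antidiagonals. They are independent, and each affects the truncated passage time by at most $K$. The bounded differences inequality therefore bounds the probability of a deviation $r_M/2$ by $2\exp(-\Omega(\ln^{3/2}M))$. The second claim follows from Cauchy–Schwarz and $\mathbb EL^2=O(M^4)$.

(c) There are at most $n^m$ paths to $(m+1,n)$. Each has at most $3N$ weights and mean weight at most $\mu(1)+m/p_*$. There are constants $C,\zeta_0>0$ such that $\mathbb Ee^{\zeta(w-\mathbb Ew)}\le e^{C\zeta^2}$ for $0\le\zeta\le\zeta_0$. Bounding the exponential of a maximum by a sum gives
$$\mu(m+1)\le\mu(1)+m/p_*+(m\ln n+3CN\zeta^2)/\zeta.$$
Take $\zeta=\zeta_0\sqrt{m/(2N)}$. ∎

Next we make $\mu$ explicit. Define
$$\Psi(m)=\inf_{0<\lambda<\min_jp_j}\Big\{\frac m\lambda+\sum_{j=1}^n\frac{1-\lambda}{p_j-\lambda}\Big\}.\tag{7}$$
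For identical links, the minimization gives $\Psi(m)=g(m,n)$, where
$$g(a,b)=\frac{a+b+2\sqrt{qab}}p.$$
The following lemma is a quantitative form of the known duality between passage times and stationary queues [15].

**Lemma 2.** *For $1\le m\le2N$, $\ 0\le\Psi(m)-\mu(m)=O(\sqrt N\ln^4N)$.*

**Proof:** Release tokens as a stationary Bernoulli$(\lambda)$ process with $\lambda<\min_jp_j$. A stationary queue with Bernoulli input and geometric service has Bernoulli output [16], and its mean sojourn time at link $j$ is $(1-\lambda)/(p_j-\lambda)$. Applying (4) backward from a given token,
$$S(\lambda):=\sum_j\frac{1-\lambda}{p_j-\lambda}=\mathbb E\sup_{a\ge1}\,(L_a-A_{a-1}).$$
Here $L_a$ has the law of $L(a,n)$, and $A_a$ is a sum of $a$ independent geometric variables of mean $1/\lambda$. Keeping only $a=m$ shows that $\mu(m)\le\Psi(m)$.

For the other direction, let $\beta=\mu(m+1)-\mu(m)$. Concavity and $\mu(a)\ge a/\min_jp_j$ give $\beta\ge1/\min_jp_j$. Concavity and Lemma 1(c) give $\beta\sqrt m=O(\sqrt N\ln N)$. Take $\epsilon=m^{-1/2}$ and $1/\lambda=(1+\epsilon)\beta$. Since $\mu(a)\le\mu(m)+\beta(a-m)$,
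$$L_a-A_{a-1}\le\mu(m)-\beta(m-1)+\Big[L_a-\mu(a)-\tfrac{\epsilon\beta}2(a-1)\Big]+\Big[(1+\tfrac\epsilon2)\beta(a-1)-A_{a-1}\Big].$$
By Lemma 1(b) with $M=a+N$, the expected supremum of the first bracket is at most
$$\sup_a\Big[r_{a+N}-\frac{a-1}{2\sqrt{2N}}\Big]+O(1)=O(\sqrt N\ln^4N).$$
The second bracket is a random walk with drift $-\epsilon\beta/2$ and step variance at most $4\beta^2$. By Kingman's inequality [17], its expected supremum is at most the variance divided by twice the absolute drift, hence at most $4\beta/\epsilon$. Thus
$$m/\lambda+S(\lambda)\le\mu(m)+6\beta\sqrt m+O(\sqrt N\ln^4N).\qquad∎$$

In particular, $\mu(2k)=O(N)$. The next two lemmas show that no code can substantially outrun the tokens.

**Lemma 3.** *Fix $\xi$, $\omega$, nodes $i<j$, times $v\le t$, and the value of $Y_i^{v-1}$. Under any scheme in $\Pi_{\rm all}$, $Y_j^t$ takes at most $Q^{F^{i,j}(v,t)}$ values.*

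**Proof:** Let $K_l(t)$ be the number of possible values of $Y_l^t$. Since $Y_l^t$ is a function of $Y_{l-1}^{t-1}$, we have $K_l(v)=1$ for $l>i$, and $K_l(t)\le K_{l-1}(t-1)$ for $l>i+1$. Also $K_l(t)\le Q^{\xi_{l,t}}K_l(t-1)$. Induction on $t$, using (5), completes the proof. ∎

**Lemma 4.** *Fix a scheme in $\Pi_{\rm all}$ and a time $v$. Outside an event of negligible probability, the following holds for $b=1,2,3$ and all $t$. If $b$ updates with stamps at least $v$ have been recovered by time $t$, then*
$$t-v\ \ge\ D_{bk-x}(v)\ \ge\ \mu(bk)-O(r).\tag{8}$$

**Proof:** Condition on $\xi$, $\omega$ and $W_0,\dots,W_{v-1}$, and put $D=D_{bk-x}(v)$. By Lemma 3, $Y_n^{v+D-1}$ takes at most $Q^{bk-x}$ values. Each value determines at most $D$ outputs with stamps at least $v$, and so at most $D^b$ sets of $b$ such outputs. A fixed set with distinct stamps is entirely correct with probability $Q^{-bk}$. The first inequality therefore fails with probability at most $Q^{-x}\mathbb ED^b$, which is negligible.

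The second inequality follows from Lemma 1, since $\mu(bk)-\mu(bk-x)\le\mu(1+x)-\mu(1)=O(r)$. ∎

To turn (8) into a bound on age, fix a horizon $H$. Suppose that $U_t$ jumps to $u_1<\dots<u_I$ at times $t_1<\dots<t_I<H$. Set $u_0=0$ and $u_{I+1}=t_{I+1}=H$. Define the length and the cost of *step* $i$ by
$$X_i=u_i-u_{i-1},\qquad c_i=\tfrac12\big[(t_i-u_i)+(t_i-u_{i-1})\big].$$
The age $\delta_t$ counts the integers $v$ with $U_t<v\le t$. Each $v\in(u_{i-1},u_i]$ is counted $t_i-v$ times before $H$. Hence
$$\sum_{t=0}^{H-1}\delta_t=\sum_{i=1}^{I+1}X_i\big(c_i-\tfrac12\big),\qquad\sum_{i=1}^{I+1}X_i=H.\tag{9}$$

Each lower bound below declares certain times *exceptional*. Step $i$ is *regular* if $3\le i\le I$ and none of $u_{i-2},u_{i-1},u_i$ is exceptional. Let $E_H$ be the number of irregular steps.

**Lemma 5.** *Suppose that each time is exceptional with negligible probability. Let $0\le B=O(N)$, and suppose that for every $H$ and every sample path,*
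$$\sum_{i\ \rm regular}X_i(c_i-B)\ge-O(N^2)E_H.$$
*Then $\Delta(\pi)\ge B-1$.*

**Proof:** Since $c_i\ge X_i/2$, every step satisfies $X_i(c_i-B)\ge-B^2/2$. By (9), the total age is at least $(B-\frac12)H-O(N^2)E_H$. Each exceptional time spoils at most three steps, so $\mathbb EE_H\le3+3\varepsilon H$ with $\varepsilon$ negligible. Let $H\to\infty$. ∎

The matching scheme uses a fixed timetable on each link.

**Lemma 6.** *Some scheme in $\Pi_{\rm ack}$ has age at most $\frac12[\mu(k)+\mu(2k)]+O(r)$. If $Q\ge N^2$ is a prime power, so does some scheme in $\Pi_0$.*

**Proof:** Put $\rho=r+1$, $T=\lceil\mu(2k)-\mu(k)+\rho\rceil$, and
$$\theta_j=\Big\lceil\sup_{b\ge1}\{\mu_j(bk)+b\rho-(b-1)T\}\Big\rceil.\tag{10}$$
Concavity gives $\mu_j(bk)\le\mu(bk)\le\mu(k)+(b-1)(T-\rho)$. So every $\theta_j$ is finite, and $\theta_n=\lceil\mu(k)+\rho\rceil$.

The source samples at the multiples of $T$. Link $j$ is reserved for update $u$ during the slots in $(u+\theta_j-T,\,u+\theta_j]$. These windows are disjoint for different updates. With acknowledgments, each node forwards the symbols of the update in order and repeats those that are erased. A node with nothing to forward sends a dummy symbol, which the next node recognizes from its side information.

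Ignore for a moment that the windows close. By (4), the update clears link $j$ at time $u$ plus
$$\max\Big\{L(k,j),\ \max_{l\le j}\big[\theta_l-T+L((1,l),(k,j))\big]\Big\}.\tag{11}$$
Outside an event of negligible probability $\varepsilon$, all these passage times, for all $l\le j\le n$, are within $r$ of their means. Then $L(k,j)\le\theta_j$. Concatenating paths gives
$$\mu_l(bk)+\mathbb EL((1,l),(k,j))\le\mu_j((b+1)k).$$
So each remaining term in (11) is at most
$$\sup_{b\ge1}\{\mu_j((b+1)k)+(b+1)\rho-bT\}\le\theta_j.$$
Thus no window closes too early, and the update is decoded by time $u+\theta_n$.

Different updates use disjoint erasure variables, so they fail independently. The average age is therefore at most $\theta_n+T/2+T\varepsilon/(1-\varepsilon)$, which is the claimed bound.

Without feedback, each node sends a uniformly random linear combination of the symbols it holds for the scheduled update, as in [8], [9]. Suppose node $j-1$ has higher rank than node $j$ in a scheduled slot. Given the past, the rank of node $j$ then increases with probability at least $p_j'=p_j(1-1/Q)$, independently across links. Since (5) is monotone, the ranks can be coupled to dominate the counts of $k$ tokens on links with parameters $p_j'$. Use the timetable for those parameters. A monotone coupling of the weights shows that passing to $p_j'$ raises $\mu(m)$ by at most $mn/((Q-1)p_*)$. This is $O(1)$ for $m\le2k$. ∎

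**Theorem 1.** *Let $p_j\ge p_*>0$ for all $j$, and let $N=k+n\to\infty$ with $k\ge2\ln^2N$. For $\Pi=\Pi_{\rm all}$ or $\Pi_{\rm ack}$, and every $Q\ge2$,*
$$\Delta^*(\Pi)=\frac{\mu(k)+\mu(2k)}2+O(\sqrt N\ln^2N)=\frac{\Psi(k)+\Psi(2k)}2+O(\sqrt N\ln^4N).\tag{12}$$
*The same holds for $\Pi_0$ if $Q\ge N^2$ is a prime power. For identical links, (12) gives (1).*

**Proof:** Call $v$ exceptional if the conclusion of Lemma 4 fails at $v$. In a regular step, both $u_{i-1}$ and $u_i$ are recovered by time $t_i$. Applying (8) at $u_i$ with $b=1$ and at $u_{i-1}$ with $b=2$ gives $c_i\ge\frac12[\mu(k)+\mu(2k)]-O(r)$. Lemma 5 gives the lower bound, Lemma 6 the upper bound, and Lemma 2 the second equality. ∎

The timetable holds a fresh update back behind an older one. The opposite rule is optimal in the single-packet setting of [2], but not here. Call a scheme *newest-first* if it satisfies the following conditions.

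- Each data symbol belongs to one update, and the monitor outputs an update exactly when the symbol that completes it arrives.
- The source starts sending each update it selects in the slot after sampling it.
- Once a node holds a symbol of a selected update, it never sends an older update. It transmits in every slot until the next node holds a symbol at least as fresh.

**Corollary 1.** *Under the assumptions of Theorem 1 with identical links, every newest-first scheme has age at least*
$$\frac{n+\frac32k+3\sqrt{qkn}}p-O(\sqrt N\ln^4N).$$

**Proof:** Extend the exceptional times of Theorem 1 to include those with $D_1(v)>\mu(1)+r$. By time $u_i+D_1(u_i)$, every node holds a symbol with stamp at least $u_i$. Hence $t_{i-1}\le u_i+D_1(u_i)$. For a regular step, (8) then gives $X_i\ge\mu(k)-\mu(1)-O(r)$, and so
$$c_i=(t_i-u_i)+X_i/2\ge\tfrac32\mu(k)-\tfrac12\mu(1)-O(r).$$
Apply Lemmas 5 and 2, with $\mu(1)=n/p$. ∎

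## IV. The Second-Order Term with Acknowledgments

In this section all links have the same fixed $p\in(0,1)$. We take $n=\lceil\gamma k\rceil$ for a fixed $\gamma>0$ and let $k\to\infty$. Define
$$\sigma(a,b)=\frac{q^{1/6}}{p\,(ab)^{1/6}}\big(\sqrt a+\sqrt{qb}\big)^{2/3}\big(\sqrt b+\sqrt{qa}\big)^{2/3}.$$

We use the following result of Johansson [12, Thm. 1.2] and Baik et al. [13, Cor. 1.3]. Fix $a,b>0$, and let $m=aM+O(1)$ and $j=bM+O(1)$ with $M\to\infty$. Then
$$\frac{L(m,j)-g(m,j)}{M^{1/3}}\ \longrightarrow\ \sigma(a,b)\,\chi\tag{13}$$
in distribution and with all moments, where $\chi$ has the GUE Tracy–Widom law. The cited results concern weights starting at $0$ and rectangles $(\lfloor cj\rfloor,j)$ with $c\ge1$. The form (13) follows by adding $1$ to each weight, using symmetry, and sandwiching between two such rectangles. By Markov's inequality,
$$\mathbb P\big(|L(m,j)-g(m,j)|>M^{0.35}\big)=O(M^{-\alpha})\quad\text{for every }\alpha.\tag{14}$$

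For $b=1,2$, put $g_b=g(bk,n)$ and $\sigma_b=\sigma(b,\gamma)$. Let $\bar g=(g_1+g_2)/2$ and $T_0=g_2-g_1$, so that $k\le T_0=O(k)$. For independent copies $\chi_1,\chi_2$ of $\chi$, define
$$\phi(y)=\mathbb E\max\Big\{\sigma_1\chi_1+\frac y2,\ \sigma_2\chi_2-\frac y2\Big\},\qquad\kappa=\min_y\phi(y)=\phi(y^*).\tag{15}$$
The minimum exists because $\phi$ is continuous and $\phi(y)\ge|y|/2-O(1)$.

The independence in (15) comes from the next lemma. Its proof follows the method of Ferrari and Nejjar [18] for fluctuations at shocks.

**Lemma 7.** *Let $M\to\infty$ through integers and $j=\gamma M+O(1)$. The pair $M^{-1/3}\big(L(bM,j)-g(bM,j)\big)_{b=1,2}$ converges in distribution to $(\sigma_1\chi_1,\sigma_2\chi_2)$. Expectations of $1$-Lipschitz functions of the pair converge uniformly.*

**Proof:** Fix $\epsilon\in(0,1)$ and let $z_b=(\lceil\epsilon bM\rceil,\lceil\epsilon\gamma M\rceil)$. Let $L_b'$ be the passage time from $(1,1)$ to $z_b$, and $L_b''$ the passage time from $z_b+(1,0)$ to $(bM,j)$. The difference $L(bM,j)-L_b'-L_b''$ is nonnegative. By (13), for large $M$ its mean is $O(\epsilon^{1/3}M^{1/3})$, and so is $\mathbb E|L_b'-g(z_b)|$. After centering and scaling, $L(bM,j)$ and $L_b''$ thus differ by $O(\epsilon^{1/3})$ in $L^1$. It suffices to show that $L_1''$ and $L_2''$ are asymptotically independent for each $\epsilon$.

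Let $\Lambda$ be the line through the origin and $(\frac32,\gamma)$, and let $e_b=(b,\gamma)$. The segments from $\epsilon e_b$ to $e_b$, for $b=1,2$, lie strictly on opposite sides of $\Lambda$. By Cauchy–Schwarz, $g$ is strictly superadditive on nonparallel vectors. Compactness then gives $\eta>0$ such that
$$g(z-\epsilon e_b)+g(e_b-z)\le(1-\epsilon)g(e_b)-\eta$$
for every $z\in\Lambda$ in the rectangle with corners $\epsilon e_b$ and $e_b$.

Cover this part of $\Lambda$ by finitely many small open squares, and scale by $M$. The weight of a path through a square is at most the passage time to its upper right corner plus the passage time from its lower left corner. Apply (13) to these finitely many rectangles and use the continuity of $g$. With probability tending to one, every path for $L_b''$ that meets $\Lambda$ has weight at most $M[(1-\epsilon)g(e_b)-\eta/2]$, and so is not maximal. On this event, $L_b''$ equals the maximum over paths on its own side of $\Lambda$. These two restricted maxima are independent.

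The last claim follows by Skorokhod coupling and the uniform integrability in (13). ∎

**Lemma 8.** *Sample every $T=\lceil T_0+y^*k^{1/3}\rceil$ slots. Forward all symbols uncoded in FIFO order, repeating erased symbols. This scheme is in $\Pi_{\rm ack}$ and has age at most $\bar g+(\kappa+o(1))k^{1/3}$.*

**Proof:** Rotate the array in (4) by a half turn. The delay of the $i$th sampled update then has the law of $\max_{1\le b\le i}[L(bk,n)-(b-1)T]$.

Since $\sqrt3-\sqrt2<\sqrt2-1$, (13) gives $\mu(3k)-\mu(2k)\le T-\Omega(k)$. Also $\mu(2k)-T=\mu(k)+O(k^{1/3})$. By concavity, there is $\eta>0$ such that
$$\mu(bk)-(b-1)T\le\mu(k)-\eta bk\quad\text{for all }b\ge3.$$
For large $k$ we have $2r_{bN}\le\eta bk$ for all $b$. Lemma 1(b) with $M=bN$ then gives
$$\sum_{b\ge3}\mathbb E\big(L(bk,n)-(b-1)T-L(k,n)\big)^+=o(1).$$
By the counting in (9), the age is at most $T/2$ plus the supremum of the mean delays. It is therefore at most
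$$\mathbb E\max\{L(k,n)+T/2,\ L(2k,n)-T/2\}+o(1).$$
Lemma 7 evaluates this as $\bar g+(\phi(y^*)+o(1))k^{1/3}$. ∎

For the converse, fix any scheme in $\Pi_{\rm ack}$. The scheme might carry several candidate updates and let distant relays keep the one that best fits the erasures. To rule out a gain from this, we cut the line near the source. Set
$$h=\lceil k^{3/4}\rceil,\qquad J=\lceil\gamma h\rceil,\qquad R=\sqrt k,\qquad s=\lceil g(h,J)+4R\rceil.$$
Let $\mathcal G$ be the $\sigma$-field generated by all updates, by $\omega$, and by the erasures on links $1,\dots,J$. Acknowledgments travel only one hop, so everything received by node $J$ is $\mathcal G$-measurable. The erasures on later links are independent of $\mathcal G$.

Let $\mathcal L_v$ be the list of the $Q^{k-h+x}$ most probable values of $W_v$, given $Y_J^{v+s}$, $\omega$ and the erasures on links $1,\dots,J$. Ties are broken by a fixed rule. Call $v$ *viable* if $W_v\in\mathcal L_v$. The set of viable times is $\mathcal G$-measurable.

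**Lemma 9.** *For each $v$, the following events have negligible probability:*

(a) *$W_v$ is recovered by time $v+g_1+3R$, but $v$ is not viable;*

(b) *$v$ is viable, and so is another time within distance $6R$ of $v$.*

**Proof:** (a) Let $t=v+\lfloor g_1+3R\rfloor$. Then $t-v-s\le g(k-h,n-J)-R+O(1)$. By (14), $F^{J,n}(v+s+1,t)<k-h$ outside an event of negligible probability.

Condition on $Y_J^{v+s}$, on $\omega$, and on a pattern $\xi$ with this property. By Lemma 3, all guesses of $W_v$ up to time $t$ lie in a fixed set of size at most $(t-v+1)Q^{k-h}$. Conditioning on the later links does not change the posterior law of $W_v$. Each value outside $\mathcal L_v$ therefore has conditional probability at most $Q^{-(k-h+x)}$. The event in (a) has conditional probability at most $(t-v+1)Q^{-x}$.

(b) It suffices to treat a fixed pair $v<v'\le v+6R$. We have $v'+s-v\le g(h,J)+10R+1$, while $g(3h/2,J)\ge g(h,J)+h/2$. Since $R=o(h)$, (14) gives $F^{0,J}(v,v'+s)\le3h/2$ outside an event of negligible probability.

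Condition on such a pattern $\xi$, on $\omega$, and on $W_0,\dots,W_{v-1}$. By Lemma 3, $Y_J^{v'+s}$ takes at most $Q^{3h/2}$ values, and it determines both lists. The pair $(W_v,W_{v'})$ is uniform. So both times are viable with probability at most
$$Q^{3h/2}\,Q^{2(k-h+x)}\,Q^{-2k}=Q^{2x-h/2}.\qquad∎$$

We next bound delivery times using only the later links. Put $m=k-h$ and $f=k^{0.35}$. For $b=1,2$, let $a_b=\lfloor g(bh,J)-k^{0.3}\rfloor$. Define $Z_b(v)$ as
$$D^{J,n}_{bm}(v+a_b)-g(bm,n-J),\quad\text{clipped to }[-f,f].$$
It depends only on links beyond $J$, during slots in $(v,v+2g_2]$. Call a pair $(v,v')$ *admissible* if $y:=v'-v-T_0$ satisfies $|y|\le3R$. For such a pair, set
$$G(v,v')=\max\{Z_1(v')+y/2,\ Z_2(v)-y/2\}.$$

**Lemma 10.** *For each $v$, outside an event of negligible probability,*
$$D_{bk-x}(v)\ge g_b+Z_b(v)-2k^{0.3},\qquad b=1,2.\tag{16}$$
*Moreover, the infimum $\Gamma$ of $\mathbb EG(v,v')$ over admissible pairs is $(\kappa+o(1))k^{1/3}$.*

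**Proof:** We have $L(bh-x,J)\ge L(bh-x,\lceil\gamma(h-x/b)\rceil)$. By (14), the latter is at least $g(bh,J)-O(x)-h^{0.35}\ge a_b$, outside an event of negligible probability. In that case, of $bk-x$ tokens released at the source at time $v$, the last $bm$ reach node $J$ after time $v+a_b$. Monotonicity of (3) gives
$$D_{bk-x}(v)\ge a_b+D_{bm}^{J,n}(v+a_b).$$
Now $a_b+g(bm,n-J)=g_b-k^{0.3}+O(1)$, and clipping occurs with negligible probability. This proves (16).

For the mean, release $m$ tokens at node $J$ at time $v+a_2$, and $m$ more at the later time $v'+a_1$. By (6), their finishing time equals the unclipped version of $G(v,v')$, up to a deterministic shift and an error $O(1)$. By (4) and a half turn, the same finishing time has the law of
$$\max\{v'+a_1+L(m,n-J),\ v+a_2+L(2m,n-J)\}.$$
Clipping changes the mean negligibly, by the moment bounds in (13). Lemma 7 therefore gives
$$\mathbb EG(v,v')=k^{1/3}\big[\phi(yk^{-1/3})+o(1)\big]$$
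uniformly over admissible pairs. Minimize over $y$. ∎

Define the *successor* of a time $v$ as the smallest viable $v'$ for which $(v,v')$ is admissible. If there is none, take $v+\lceil T_0\rceil$. Iterating from $v_0=v$ gives a $\mathcal G$-measurable chain $v_0<v_1<\cdots$.

**Lemma 11.** *For each $v$, outside an event of negligible probability,*
$$\sum_{l=1}^{\ell}G(v_{l-1},v_l)\ge\ell\,(\Gamma-k^{0.3})-k^{0.45}\quad\text{for all }\ell\ge1.\tag{17}$$

**Proof:** Condition on $\mathcal G$. This fixes the chain and leaves the law of the later links unchanged. Each summand has mean at least $\Gamma$ and ranges over an interval of length $2f$. The $l$th summand depends only on slots in $(v_{l-1},v_l+2g_2]$, and consecutive times in the chain are at least $k/2$ apart. So there is a constant $d$ such that the summands in each residue class modulo $d$ are independent.

Apply Hoeffding's inequality to each class. For a given $\ell$, the failure probability is at most
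$$d\exp\Big(-\frac{(\ell k^{0.3}+k^{0.45})^2}{2d^2\ell f^2}\Big)\le d\exp\Big(-\frac{\ell k^{-0.1}+2k^{0.05}}{2d^2}\Big).$$
The sum over $\ell$ is negligible. ∎

A scheme thus gains little along any one chain. We finish by showing that changing chains costs more than it can gain.

**Theorem 2.** *Fix $p\in(0,1)$ and $\gamma>0$. Let all links have success probability $p$, and let $n=\lceil\gamma k\rceil$. As $k\to\infty$, uniformly in $Q\ge2$,*
$$\Delta^*(\Pi_{\rm ack})=\frac{n+\frac32k+(1+\sqrt2)\sqrt{qkn}}p+\kappa\,k^{1/3}+o(k^{1/3}),$$
*where $\kappa$ is given by (15). The periodic FIFO scheme of Lemma 8 attains this expansion.*

**Proof:** Lemma 8 gives the upper bound. For the lower bound, call $v$ exceptional if the conclusion of Lemma 4 fails at $v$, if (16) or (17) fails at $v$, or if an event of Lemma 9 occurs at $v$. This has negligible probability. Set
$$B=\bar g+\Gamma-4k^{0.3}.$$
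Call a regular step *cheap* if $c_i\le\bar g+R$, and *expensive* otherwise. We estimate the contributions $X_i(c_i-B)$.

*Cheap steps follow a chain.* By (8) and (16), every regular step satisfies
$$t_i-u_i\ge g_1+Z_1(u_i)-2k^{0.3},\qquad t_i-u_{i-1}\ge g_2+Z_2(u_{i-1})-2k^{0.3}.\tag{18}$$
The two excesses $t_i-u_i-g_1$ and $t_i-u_{i-1}-g_2$ are thus at least $-2f$. In a cheap step their sum is at most $2R$. Since $f=o(R)$, a cheap step satisfies
$$t_i-u_i\le g_1+3R,\qquad t_i-u_{i-1}\le g_2+3R,\qquad|X_i-T_0|\le3R.\tag{19}$$
So $(u_{i-1},u_i)$ is admissible. As $u_i$ is not exceptional, it is viable, and no other viable time is within $6R$ of it. Hence $u_i$ is the successor of $u_{i-1}$.

Since $c_i=(t_i-u_i)+X_i/2=(t_i-u_{i-1})-X_i/2$, (18) also gives
$$c_i\ge\bar g+G(u_{i-1},u_i)-2k^{0.3}.$$

*A run of cheap steps gains little.* A maximal run of $\ell$ consecutive cheap steps follows the chain of a nonexceptional time. By (17), the sum of $c_i-B$ over the run is at least $\ell k^{0.3}-k^{0.45}$. In each cheap step, both $|X_i-T_0|$ and $|c_i-B|$ are $O(R)$, so $X_i(c_i-B)=T_0(c_i-B)+O(k)$. The run therefore contributes at least
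$$T_0(\ell k^{0.3}-k^{0.45})-O(\ell k)\ge-T_0k^{0.45}.\tag{20}$$

*The preceding step pays for the run.* Every expensive step has $c_i-B\ge R/2$, so its contribution is positive. Suppose step $i$ is expensive and step $i+1$ is cheap. The three updates $u_{i-1},u_i,u_{i+1}$ are recovered by time $t_{i+1}$. By (8) with $b=3$ and by (13),
$$t_{i+1}-u_{i-1}\ge g(3k,n)-o(k)\ge g_2+k-o(k).$$
By (19), $t_{i+1}-u_i\le g_2+3R$. Subtracting gives $X_i\ge k/2$. Step $i$ thus contributes at least $k^{1.5}/4$, which exceeds the loss $O(k^{1.45})$ in (20).

Every other run of cheap steps is preceded by an irregular step. The regular steps therefore contribute at least $-T_0k^{0.45}E_H$ in total. Lemmas 5 and 10 give
$$\Delta(\pi)\ge B-1=\bar g+(\kappa+o(1))k^{1/3},$$
uniformly over $\pi\in\Pi_{\rm ack}$. ∎

In the setting of Theorem 2, preemption, coding across updates and content-dependent sampling together improve on periodic FIFO forwarding by only $o(k^{1/3})$.

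## V. Numerical Results

Table I evaluates the leading terms for $p=1/2$ and $n=\lceil\gamma k\rceil$. Each entry is the limit of the stated quantity divided by $k$. The entries come from the formulas above, not from simulation.

**Table I.** Age and sampling period per update symbol, for $p=1/2$.

| $\gamma$ | Additive estimate $(n+\frac32k)/p$ | Minimum age | Newest-first lower bound | Period $T_0$ |
|---|---|---|---|---|
| 1/8 | 3.25 | 4.46 | 4.75 | 2.41 |
| 1/2 | 4.00 | 6.41 | 7.00 | 2.83 |
| 2 | 7.00 | 11.83 | 13.00 | 3.66 |
| 8 | 19.00 | 28.66 | 31.00 | 5.31 |

Adding the travel time of one symbol to the single-link age substantially underestimates the minimum. The period also exceeds the $2k$ slots that the first link needs for one update. The source in our scheme is therefore idle for a positive fraction of the time, whereas the optimal single-link policy of [6] never waits.

## VI. Conclusions

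Under the assumptions of Theorem 1, the minimum AoI on a line of erasure links is, to leading order, the average of the expected times to deliver one update and two updates. Over a large field, a rateless scheme on a fixed timetable attains this value without feedback. For identical lossy links with hop-by-hop acknowledgments and $n$ proportional to $k$, the next term is the Tracy–Widom correction of Theorem 2. We have not determined that term without feedback or with end-to-end feedback. The leading term without feedback over a fixed small alphabet, and the effect of charging for headers, also remain open.
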